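\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{When does the upper tail of a random series determine its coefficients?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{\xi_n\}$ be i.i.d., non-negative and unbounded, with all exponential moments finite. We ask whether the asymptotics of $\PP\{\sum a_n\xi_n\geq r\}$ as $r\to\infty$ determine the non-increasing summable sequence $\{a_n\}$. Let $\theta$ be the abscissa of meromorphic continuation of the Mellin transform of $\log\EE e^{t\xi_1}$. For every such law, two sequences with comparable tails coincide if $\sum|a_n^\sigma-b_n^\sigma|<\infty$ for some $0<\sigma<\theta$, hence always if $\theta>1$. For log-concave densities satisfying an analyticity condition the exponent is sharp: when $\theta<\sigma<1$, we construct distinct sequences which are this close and have equivalent tails. For tails of the form $\exp(-x^{p+o(1)})$, $p>1$, the same exponent limits the rate of convergence in logarithmic level comparisons, and this bound is sharp under the same regularity condition.
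\end{abstract}

\noindent\textit{Keywords and phrases}: tail probability, random series, inverse problem, Mellin transform

\noindent\textit{AMS subject classifications}: 60F10; 60G50; 62E10

\section{Introduction}
Let $\{\xi_n\}$ be independent copies of a non-negative random variable $\xi$, and let $a=\{a_n\}$ be a summable sequence of non-negative weights. Series of the form $S_a=\sum_{n=1}^\infty a_n\xi_n$ occur as marginals of moving averages and as norms of Gaussian vectors. Their upper tails were studied in \cite{Rootzen} and \cite{KL} for light-tailed densities, and in \cite{Lifshits} for powers of Gaussian variables. From the latter work, Gao, Liu and Yang \cite{GLY} derived a comparison theorem. It implies that if $\xi$ is the modulus of a standard Gaussian variable, $\|a\|_2=\|b\|_2$ and $\sum|1-a_n/b_n|<\infty$, then $\PP\{S_a\geq r\}\sim\PP\{S_b\geq r\}$. They also compared the logarithms of these probabilities for Weibull-type laws, and conjectured that exact comparisons exist for general laws. Their model was the comparison of small deviations in \cite{Li} and \cite{GHT}. A recent comparison for sums of indicators is in \cite{IK}.

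In the Gaussian case, then, the tail does not identify the coefficients: finitely many of them can be changed at will, as long as the sum of squares is kept. In this paper we study the inverse question, which we have not seen raised. \emph{For which laws does the upper tail of $S_a$ determine $a$? When it does not, how close can two sequences with the same tail be?}

The following conventions are used throughout. The variable $\xi\geq0$ is unbounded, and $\Lambda(t)=\log\EE e^{t\xi}$ is finite for all $t$. Coefficient sequences are non-negative, non-increasing, summable and not identically zero. We write $A\asymp B$ if $A/B$ is eventually bounded away from $0$ and $\infty$. Put
$$q=\limsup_{t\to\infty}\frac{\log\Lambda(t)}{\log t}\in[1,\infty],\qquad M(s)=\int_1^\infty\Lambda(t)t^{-s-1}dt.$$
Since $\Lambda$ increases, $q$ is the abscissa of convergence of $M$. When $1<q<\infty$, its conjugate exponent is $p$. We define
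$$\theta=\inf\{\sigma>0:\ M\text{ extends meromorphically to }\Re s>\sigma\}\in[0,q],$$
with $\theta=\infty$ if $q=\infty$. The modulus of a standard Gaussian variable has $\theta=0$. A log-concave density which for large $x$ is proportional to
\begin{equation}\label{example}
\exp\left(-\frac{x^2}{2}-\frac{x^\alpha}{\log x}\right),\qquad 0<\alpha\leq2,
\end{equation}
has $\theta=\alpha$; see the Appendix.

We consider two levels of information. The first is the exact level, where we suppose that for some $c\in\RR$
\begin{equation}\label{comparable}
\PP\{S_a\geq r+c\}\asymp\PP\{S_b\geq r\}\qquad\text{as }r\to\infty.
\end{equation}
A scale factor can be absorbed into $a$, so this includes the affine normalizations of \cite{GLY}. Theorem \ref{unique} shows that distinct sequences satisfying (\ref{comparable}) must have $\sum|a_n^\sigma-b_n^\sigma|=\infty$ for all $0<\sigma<\theta$. Theorem \ref{twins} shows that $\theta$ cannot be increased for a class of regular laws containing (\ref{example}). Theorem \ref{structure} shows, with no regularity assumption, that one pair $a\neq b$ satisfying (\ref{comparable}) already restricts the tail of $\xi$ severely. For instance, there is no such pair if $\xi$ is Poisson, or if $-\log\PP\{\xi\geq x\}\asymp x^2\log x$.

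The second is the logarithmic level with a polynomial rate,
\begin{equation}\label{lograte}
\frac{\log\PP\{S_a\geq r\}}{\log\PP\{S_b\geq r\}}=1+O(r^{-\varepsilon}),\qquad 0<\varepsilon<1.
\end{equation}
If $\Lambda(t)=t^{q+o(1)}$ with $1<q<\infty$, this forces $a=b$ when $\varepsilon>(q-\theta)/(q-1)$, and the bound is again sharp for regular laws; see Theorem \ref{logthm}. At both levels we leave the critical values themselves undecided.

The closest earlier inverse results concern the law of $\xi$. Marcinkiewicz \cite{Marcinkiewicz} and Linnik (see \cite[Chapter 2]{KLR}) studied linear forms with exactly the same distribution. Our uniqueness argument adapts to tails Linnik's device of dividing a Mellin transform by $\sum a_n^s-\sum b_n^s$. For heavy tails, \cite{JMRS} decides when regular variation of $S_a$ implies that of $\xi$, in terms of the zeros of $\sum a_n^s$. The main difficulty here is the construction in Theorem \ref{twins}. One has to cancel singularities of $M$ which are not poles, by a perturbation of a counting function, which must stay monotone and integer-valued. This is done in Lemma \ref{kernel} and Lemma \ref{rounding}.

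\section{Uniqueness at the exact level}

\subsection{The main results}
The first theorem needs nothing beyond the standing conventions.

\begin{theorem}\label{unique}
Suppose that (\ref{comparable}) holds, and that $\sum|a_n^\sigma-b_n^\sigma|<\infty$ for some $0<\sigma<\theta$. Then $a=b$. In particular, if $\theta>1$, then (\ref{comparable}) alone implies $a=b$.
\end{theorem}

Thus, as soon as $\theta>0$, the customary hypothesis $\sum|1-a_n/b_n|<\infty$ is compatible with (\ref{comparable}) only if $a=b$.

For the converse, let $f(u)=e^u\Lambda'(e^u)$, $u\in\RR$. We call $\xi$ \emph{regular} if it has a log-concave density and, for some $0<\delta<1$,
\begin{equation}\label{regular}
f(u)=\Psi(u)+O(e^{-\delta u})\qquad\text{as }u\to+\infty,
\end{equation}
where $\Psi$ is holomorphic and $O(e^{Q|u|})$ on a sector $\{u_0+z:|\arg z|\leq\eta\}$, for some $Q,u_0\geq0$ and $0<\eta<\pi/2$. The Appendix gives many regular laws, and shows that (\ref{regular}) cannot be dropped from the next theorem.

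\begin{theorem}\label{twins}
Let $\xi$ be regular, let $\theta<\sigma<\tau<1$, and let $b$ be a positive coefficient sequence with
\begin{equation}\label{gaps}
\log(b_n/b_{n+1})=O(b_n^\tau).
\end{equation}
Then for every $n_0$ there is a continuum of coefficient sequences $a$ such that $a_n=b_n$ for $n\leq n_0$,
$$a_n/b_n=1+O(b_n^{\tau-\sigma}),\qquad\sum_{n=1}^\infty|a_n^\sigma-b_n^\sigma|<\infty,$$
and $\PP\{S_a\geq r\}\sim\PP\{S_b\geq r\}$ as $r\to\infty$.
\end{theorem}

The sequence $b_n=n^{-\beta}$ satisfies (\ref{gaps}) with $\tau=1/\beta$. Take $\sigma$ slightly above $(1-\gamma)/\beta$ in Theorem \ref{unique}, and equal to it in Theorem \ref{twins}. This gives the following transition for coefficients which are known only asymptotically.

\begin{cor}
Let $\xi$ be regular, $b_n=n^{-\beta}$ with $\beta>1$, and $0<\gamma<1$. Consider the coefficient sequences $a$ with
$$a_n=n^{-\beta}\big(1+O(n^{-\gamma})\big)\quad\text{and}\quad\PP\{S_a\geq r\}\sim\PP\{S_b\geq r\}.$$
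If $\gamma>1-\beta\theta$, the only one is $b$. If $\gamma<1-\beta\theta$, there is a continuum of them.
\end{cor}

\subsection{Proofs of Theorem \ref{unique} and Theorem \ref{twins}}
After a common rescaling we may assume that all coefficients are at most $1$. Write
$$K_a(t)=\log\EE e^{tS_a}=\sum_n\Lambda(a_nt),\qquad N_a(v)=\#\{n:a_n\geq e^{-v}\},$$
and put $\Delta=K_a-K_b$, $D=N_a-N_b$. The ratio $\Lambda(t)/t$ increases to infinity, so
\begin{equation}\label{Kbounds}
\Lambda(a_1t)\leq K_a(t)\leq(\|a\|_1/a_1)\Lambda(a_1t),\qquad t\geq0.
\end{equation}
Since $\Lambda(e^u)=\int_{-\infty}^uf$ and both sequences are monotone, we have
\begin{equation}\label{conv}
\Delta(e^u)=(D*f)(u),\qquad \sigma\int_0^\infty|D(v)|e^{-\sigma v}dv=\sum_n|a_n^\sigma-b_n^\sigma|.
\end{equation}
A hat denotes the two-sided Laplace transform. Let $f_+$ and $f_-$ be $f$ multiplied by the indicators of $[0,\infty)$ and $(-\infty,0)$. Then $0\leq f_-(u)\leq\Lambda'(1)e^u$, and
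$$m(s):=\widehat{f_+}(s)=sM(s)-\Lambda(1).$$
So $\theta$ may equally be defined through $m$. Uniqueness rests on the first lemma.

\begin{lemma}\label{transform}
Let $q<\infty$ and $a\neq b$. Suppose that for some $\sigma>0$ and $c\in\RR$ we have $\Delta(t)=ct+O(t^\sigma)$ and $\sum|a_n^\sigma-b_n^\sigma|<\infty$ (the latter is automatic if $\sigma\geq1$). Then $\widehat D(s)m(s)-c/(s-1)$ extends holomorphically to $\Re s>\sigma$, where it is $O(1/(\Re s-\sigma))$. In particular $\theta\leq\sigma$.
\end{lemma}

\begin{proof}
For $u\geq0$, (\ref{conv}) gives
$$|(D*f_-)(u)|\leq C\int_u^\infty|D(v)|e^{(\sigma\wedge1)(u-v)}dv\leq C'e^{\sigma u}.$$
Hence $D*f_+$, which vanishes for $u<0$, equals $ce^u+O(e^{\sigma u})$ for $u\geq0$. Taking Laplace transforms proves the first claim. The function $\widehat D$ is holomorphic in $\Re s>\sigma$ and is not identically zero. Dividing by it continues $m$ meromorphically.
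\end{proof}

To pass from moment generating functions back to tails we use a Tauberian theorem of Balkema. A short proof of the case we need is included in the Appendix.

\begin{lemma}[\cite{Balkema}]\label{tauber}
Let $X,Y$ be unbounded above, with log-concave densities $p_X,p_Y$ and moment generating functions finite for all $t>0$. If $\EE e^{tX}\sim\EE e^{tY}$ as $t\to\infty$, then $p_X(r)\sim p_Y(r)$ as $r\to\infty$.
\end{lemma}

The construction has two steps. The first produces a filter which removes the growth of $f$. Part (b) is used only in Section \ref{logsection}.

\begin{lemma}\label{kernel}
Let $\xi$ be regular and $\sigma>\theta$, $\sigma\neq1$. There is a real $k\in C^1(\RR)$, vanishing on $(-\infty,1]$, such that the following holds with $R=f-k*f$.
\begin{itemize}
\item[(a)] If $\sigma<1$, then $|k(v)|+|k'(v)|=O(e^{\sigma v})$ and $R\in L^1(\RR)$.
\item[(b)] If $\sigma>1$, then $k,k'$ are bounded and $\int_{-\infty}^u|R|=O(e^{\sigma u})$ as $u\to\infty$.
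\end{itemize}
\end{lemma}

The second step realizes such a filter by actual coefficients. It feeds rounding errors back through the filter, an idea familiar from sigma-delta quantization \cite{DD}.

\begin{lemma}\label{rounding}
Let $0<\sigma<\tau<1$, and let $b$ be a positive coefficient sequence satisfying (\ref{gaps}). Let $k\in C^1(\RR)$ be real, vanish on $(-\infty,1]$, and satisfy $|k(v)|+|k'(v)|=O(e^{\sigma v})$. For every $n_0$ there is a continuum of coefficient sequences $a$ with $a_n=b_n$ for $n\leq n_0$, $a_n/b_n=1+O(b_n^{\tau-\sigma})$, and
$$N_a-N_b=E-k*E.$$
Here $E$ vanishes on $(-\infty,0)$, $|E|\leq2$, and $\int_u^{u+y}E\to0$ as $u\to\infty$ for each $y>0$.
\end{lemma}

These two lemmas are proved after the theorems.

\begin{proof}[Proof of Theorem \ref{unique}]
Both tails in (\ref{comparable}) are positive and monotone, so their ratio is bounded away from $0$ and $\infty$ on all of $\RR$. The formula $\EE e^{tS}=t\int_\RR e^{tr}\PP\{S\geq r\}dr$ then gives
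\begin{equation}\label{Delta}
\Delta(t)=ct+O(1).
\end{equation}
Assume $a\neq b$. We claim that $q<\infty$. Deleting common initial terms does not change $\Delta$, so for this claim we may assume by symmetry that $a_1>b_1\geq0$. If $b_1=0$, then (\ref{Delta}) gives $\Lambda(t)=O(t)$, which is false. So $b_1>0$, and (\ref{Kbounds}) and (\ref{Delta}) give $\Lambda(a_1t)\leq C\Lambda(b_1t)$ for large $t$. By iteration, $\Lambda$ grows at most polynomially, as claimed. Lemma \ref{transform} now yields $\theta\leq\sigma$, a contradiction. For the last assertion take $\sigma=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{twins}]
Apply Lemma \ref{kernel}(a) and Lemma \ref{rounding} with some $\sigma'\in(\theta,\sigma)$ in place of $\sigma$. Then $D$ and $|k|*|E|$ are $O(e^{\sigma'v})$. By (\ref{conv}), $\sum|a_n^\sigma-b_n^\sigma|<\infty$. Since $\sigma'<1$, Fubini's theorem gives
\begin{equation}\label{ER}
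\Delta(e^u)=\big((E-k*E)*f\big)(u)=(E*R)(u).
\end{equation}
The convolution of $E$ with a compactly supported step function tends to $0$ at $+\infty$. Such functions are dense in $L^1$ and $E$ is bounded, so $\Delta(t)\to0$. Log-concavity is preserved by convolutions and weak limits, so $S_a$ and $S_b$ have log-concave densities. By Lemma \ref{tauber} the densities are equivalent, and hence so are the tails.
\end{proof}

\begin{proof}[Proof of Lemma \ref{kernel}]
\emph{Step 1: continuation of $m$ away from the real axis.} Split $f_+$ into $\Psi\mathbf 1_{[u_0,\infty)}$ and a remainder which is $O(e^{-\delta u})$. In $\int_{u_0}^\infty\Psi(u)e^{-su}du$, turn the path into the ray $u_0+e^{\mp i\eta}[0,\infty)$ when $\pm\Im s>0$. The new integral converges for $\Re s\cos\eta+|\Im s|\sin\eta>Q$. So for some $T_0$ it is holomorphic and $O(1/|\Im s|)$ in $\{\Re s>-\delta,\ |\Im s|>T_0\}$. Thus $m$ continues holomorphically to this set, and Plancherel's theorem, applied to the remainder, gives
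\begin{equation}\label{L2}
\sup_{x\geq-\delta/2}\int_{|y|>T_0}|m(x+iy)|^2dy<\infty.
\end{equation}
It also follows that for $\sigma_1>\theta$ the function $m$ has only finitely many poles $\rho_1,\dots,\rho_N$ in $\Re s\geq\sigma_1$, listed with multiplicity. They are symmetric about the real axis. Put $G_1(s)=\prod_{i}(s-\rho_i)/(s+1)$.

\emph{Step 2: a multiplier.} In case (b), fix $\sigma_1\in(\theta,\sigma)$ and let $G=G_1$. In case (a), consider $W=m+\widehat{f_-}$, which is meromorphic in the domain
$$\{\theta<\Re s<1\}\cup\{-\delta<\Re s<1,\ |\Im s|>T_0\}.$$
If $W\equiv0$, take $G=G_1$ as before. Otherwise choose $\sigma_1\in(\theta,\sigma)$ and $T>T_0$ so that $W$ has no zero or pole on the polygonal arc $\Gamma$ with successive vertices
$$-\delta/2-iT,\quad\sigma_1-iT,\quad\sigma_1+iT,\quad-\delta/2+iT.$$
Choose the sign with $\pm W(\sigma_1)>0$. As $\Gamma$ is not closed, $\pm W$ has a holomorphic logarithm $L$ near $\Gamma$, with $L(\bar s)=\overline{L(s)}$. Following the classical solution of the scalar Riemann--Hilbert problem, set
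$$Z(s)=\frac1{2\pi i}\int_\Gamma\frac{L(w)}{w-s}\,dw,\qquad G=G_1e^Z.$$
The arc $\Gamma$ cuts a rectangle $\Pi$ out of the strip $-\delta/2<\Re s<1$. Deforming $\Gamma$ shows that the continuation of $Z$ from $\Pi$ across $\Gamma$ is $Z+L$. Hence $GW$, taken outside $\Pi$, continues into $\Pi$ as $\pm G_1e^Z$. The poles of $W$ outside $\Pi$ are cancelled by $G_1$. So $GW$ extends holomorphically to the whole strip, whatever singularities $W$ has in $\Pi$.

In all cases $G(\bar s)=\overline{G(s)}$, $G(\infty)=1$, and $G$ is holomorphic outside a compact subset of $\{\Re s<\sigma\}$. Integrating counterclockwise around this set, within that half-plane, define
$$k(v)=\frac1{2\pi i}\oint(1-G(s))e^{sv}ds\quad(v\geq0),\qquad k(v)=0\quad(v<0).$$
Then $k$ is real and smooth on $[0,\infty)$, $|k|+|k'|=O(e^{\sigma v})$, and $\widehat k=1-G$ for $\Re s>\sigma$. In case (b), $k$ is a polynomial times $e^{-v}$.

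\emph{Step 3: the size of $R$.} Write $R=R_++R_-$ with $R_\pm=f_\pm-k*f_\pm$. For large $\Re s$ we have $\widehat{R_+}=Gm$. By (\ref{L2}) and the choice of $G_1$, the function $Gm$ belongs to the Hardy space $H^2$ of $\{\Re s>\sigma\}$. The Paley--Wiener theorem \cite{PW} gives $e^{-\sigma u}R_+\in L^2$. In case (b) we also have $R_-\in L^1$, and the required bound follows from the Cauchy--Schwarz inequality.

In case (a), fix $\kappa\in(\sigma,1)$. Then $e^{-\kappa v}k\in L^1$ and $e^{-\kappa u}f_-\in L^2$. So $e^{-\kappa u}R$ is in $L^2$, with Fourier transform $y\mapsto(GW)(\kappa+iy)$. By Step 2, (\ref{L2}) and Plancherel's theorem for $f_-$, the extension of $GW$ has uniformly bounded $L^2$ norms on the lines $\Re s=x\in[-\delta/4,\kappa]$. The Paley--Wiener theorem for a strip \cite{PW} gives $e^{\delta u/4}R\in L^2$. These two weighted bounds imply $R\in L^1$.

\emph{Step 4: a delay.} It remains to make $k$ vanish on $[0,1]$. Let $\ell\in C^1[0,\infty)$ solve the Volterra equation $\ell=k+k*\ell$. Let $\ell_0$ be $\ell$ times a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $\tilde k=k-\ell_0+\ell_0*k$ vanishes on $(-\infty,1]$, belongs to $C^1(\RR)$, and obeys the same bounds as $k$. Moreover $f-\tilde k*f=R+\ell_0*R$ obeys the same bound as $R$. So $\tilde k$ is the required kernel.
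\end{proof}

\begin{proof}[Proof of Lemma \ref{rounding}]
Let $v_n=-\log b_n$. On each non-empty cell $[v_n,v_{n+1})$ put
$$\Theta(v)=n+\frac{v-v_n}{v_{n+1}-v_n}.$$
Then $\Theta$ is increasing and right-continuous on $[v_1,\infty)$, and $\lfloor\Theta\rfloor=N_b$. By (\ref{gaps}), $\Theta'(v)\geq c_0e^{\tau v}$ inside the cells, for some $c_0>0$.

Fix a smooth $\phi_0:\RR\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. For large $V$ and $\lambda\in(0,1)$, put $\phi(v)=\lambda\phi_0(v-V)$. Let $\langle\cdot\rangle$ denote the fractional part. Set $E=0$ on $(-\infty,V)$, and for $v\geq V$ let
$$E=\phi+\langle\Theta\rangle-\langle\Theta+g\rangle,\qquad\text{where }g=\phi-k*E.$$
Since $k$ vanishes on $(-\infty,1]$, this defines $E$ on one unit interval after another, and $|E|\leq2$. Consequently $g\in C^1(\RR)$ vanishes for $v\leq V$, and $|g|+|g'|\leq Ce^{\sigma(v-V)}$ with $C$ independent of $V$ and $\lambda$.

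Take $V>v_{n_0}$ so large that $|g'|\leq\frac12c_0e^{\tau v}$. Then $\Theta+g$ increases to infinity. Define $a$ by
$$-\log a_n=\inf\{v\geq v_1:\Theta(v)+g(v)\geq n\}.$$
Then $a_n=b_n$ for $n\leq n_0$. On $[v_1,\infty)$ we have $N_a=\lfloor\Theta+g\rfloor$, and so
$$N_a-N_b=g+\langle\Theta\rangle-\langle\Theta+g\rangle=E-k*E.$$
For $0<y<1$ and large $n$,
$$\Theta(v_n+y)\geq n+c_0ye^{\tau v_n},\qquad\Theta(v_n-y)\leq n-c_0ye^{\tau(v_n-1)},$$
while $g=O(e^{\sigma v_n})$ at both points. Hence $\log(a_n/b_n)=O(b_n^{\tau-\sigma})$, and in particular $a$ is summable. If $V$ is large, $[V+1/3,V+2/3]$ contains a non-empty cell. There $N_a=\lfloor\Theta+\lambda\rfloor$, so different values of $\lambda$ give different sequences.

Finally, let $I=[v_n,v_{n+1})$ be a non-empty cell beyond $V+1$. On $I$ we have $\phi=0$ and $|g-g(v_n)|\leq\epsilon_n$, where $\epsilon_n=O(b_n^{\tau-\sigma})$. Both $\langle\Theta\rangle$ and $\langle\Theta+g(v_n)\rangle$ have mean $1/2$ on $I$. The latter is within $\epsilon_n$ of $\langle\Theta+g\rangle$, except on a subset of measure at most $2\epsilon_n|I|$. Therefore $|\int_IE|\leq3\epsilon_n|I|$. As $\epsilon_n$ and $|I|$ tend to $0$, we get $\int_u^{u+y}E\to0$.
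\end{proof}

\subsection{Laws which admit a comparison}
The order of magnitude of $\log\PP\{\xi\geq x\}$ is often enough to apply Theorem \ref{unique}, by the following variant of the Wiener--Ikehara argument.

\begin{prop}\label{pole}
If $1<q<\infty$ and $\theta<q$, then for some integer $j\geq0$
\begin{equation}\label{weibull}
-\log\PP\{\xi\geq x\}\asymp x^p(\log x)^{-j(p-1)}.
\end{equation}
\end{prop}

\begin{proof}
By Landau's theorem, the Laplace transform of a non-negative function is singular at its abscissa of convergence \cite{Widder}. So $M$ has a pole at $q$, say of order $j+1$. Let $F(u)=e^{-qu}\Lambda(e^u)\mathbf 1_{u\geq0}$, so that $\widehat F(s)=M(q+s)$. The principal part of $\widehat F$ at $0$ is $\widehat P$, where $P$ is $\mathbf 1_{u\geq0}$ times a polynomial of degree $j$ with leading coefficient $A>0$.

Take a Schwartz function $\psi\geq0$ with $\int\psi=1$ and $\psi(0)>0$, such that $y\mapsto\widehat\psi(iy)$ is supported in a small interval on which $\widehat F-\widehat P$ is holomorphic at $iy$. For $x>0$,
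$$\int(F-P)(w)e^{-xw}\psi(u-w)\,dw=\frac1{2\pi}\int(\widehat F-\widehat P)(x+iy)\,\widehat\psi(iy)e^{iyu}dy.$$
Let $x\downarrow0$, using monotone convergence for the term with $F$. The Riemann--Lebesgue lemma then gives $(F*\psi)(u)\sim Au^j$.

Since $F(u+w)\geq e^{-qw}F(u)$ for $w\geq0$, it follows that $F(u)=O(u^j)$. Hence, for a large fixed $B$, the range $|w|>B$ contributes at most $Au^j/2$ to $\int F(u-w)\psi(w)dw$ when $u$ is large. The remaining range contributes at most $e^{2qB}F(u+B)$. Thus $F(u)\asymp u^j$, that is, $\Lambda(t)\asymp t^q(\log t)^j$.

The Chernoff and Paley--Zygmund inequalities give
$$\PP\Big\{\xi\geq\frac{2\Lambda(t)}t\Big\}\leq e^{-\Lambda(t)},\qquad\PP\Big\{\xi\geq\frac{\Lambda(t)-\log2}t\Big\}\geq\frac14e^{-\Lambda(2t)}.$$
If either threshold equals $x$, then $t\asymp x^{p-1}(\log x)^{-j(p-1)}$ and $\Lambda(t)\asymp\Lambda(2t)\asymp tx$. This proves (\ref{weibull}).
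\end{proof}

We deduce a counterpart for tails of the theorem of Marcinkiewicz.

\begin{theorem}\label{structure}
Suppose that (\ref{comparable}) holds for at least one pair $a\neq b$. Then either (\ref{weibull}) holds for some $p>1$ and some integer $j\geq0$, or there is $c_1>0$ such that $-\log\PP\{\xi\geq x\}\geq\exp(c_1\log^2x)$ for all large $x$.
\end{theorem}

\begin{proof}
By Theorem \ref{unique}, $\theta\leq1$, so $q<\infty$. If $q>1$, Proposition \ref{pole} applies.

Let $q=1$. In $\Re s>1$ the function $m$ is holomorphic, and $|\widehat D|$ is bounded by a constant $A$. By (\ref{Delta}), $\Delta(t)=O(t)$, so Lemma \ref{transform} gives $|\widehat Dm|\leq C/(\Re s-1)$. Fix a real $s_0>3$ with $\widehat D(s_0)\neq0$, and let $0<y<1$. In $\Re s>1+y$, factor $\widehat D=BH$, where $B$ is a Blaschke product and $H$ has no zeros. If a bounded holomorphic function is divisible by $B$, the quotient has the same supremum norm. Thus $|\widehat D|\leq|H|\leq A$ and $|Hm|\leq C/y$. Harnack's inequality in this half-plane gives
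$$\log\frac A{|H(1+2y)|}\leq\frac{s_0}y\log\frac A{|\widehat D(s_0)|}.$$
Therefore $m(1+2y)\leq e^{C'/y}$. As $\Lambda'$ increases, for $t\geq1$ we have
$$\Lambda(t)/t\leq\Lambda'(t)\leq2y\,t^{2y}m(1+2y).$$
The choice $y=(\log t)^{-1/2}$ yields $\Lambda(t)\leq t\exp(C''\sqrt{\log t})$ for large $t$. Now apply Chernoff's inequality with $t$ defined by $\exp(C''\sqrt{\log t})=x/2$.
\end{proof}

\section{Uniqueness at the logarithmic level}\label{logsection}
If $-\log\PP\{\xi\geq x\}\sim cx^p$, the ratio in (\ref{lograte}) tends to $1$ whenever $\|a\|_q=\|b\|_q$; see \cite{GLY}. In this section we ask how fast it can do so.

\begin{theorem}\label{logthm}
Suppose that $\Lambda(t)=t^{q+o(1)}$ with $1<q<\infty$, as is the case when $-\log\PP\{\xi\geq x\}=x^{p+o(1)}$. Let $0<\varepsilon<1$ and $\varepsilon_*=(q-\theta)/(q-1)$.
\begin{itemize}
\item[(i)] If $\varepsilon>\varepsilon_*$, then (\ref{lograte}) holds only for $a=b$.
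\item[(ii)] If $\varepsilon<\varepsilon_*$ and $\xi$ is regular, then (\ref{lograte}) holds for some $a\neq b$.
\end{itemize}
\end{theorem}

For the densities (\ref{example}), $\varepsilon_*=2-\alpha$. Combining part (i) with Proposition \ref{pole} gives a statement in which $\theta$ does not appear.

\begin{cor}
Suppose that $-\log\PP\{\xi\geq x\}=x^{p+o(1)}$ with $1<p<\infty$, and that (\ref{weibull}) fails for every integer $j\geq0$. Then (\ref{lograte}), with any $\varepsilon>0$, implies $a=b$.
\end{cor}

\begin{proof}[Proof of Theorem \ref{logthm}]
Put $\sigma_0=q-\varepsilon(q-1)>1$ and
$$I_a(r)=-\log\PP\{S_a\geq r\},\qquad J_a(t)=\sup_{r\geq0}\,(tr-I_a(r))\geq0.$$
By (\ref{Kbounds}), $K_a(t)=t^{q+o(1)}$. Chernoff's inequality gives $J_a\leq K_a$ and
\begin{equation}\label{chernoff}
tr-I_a(r)\leq K_a(2t)-tr.
\end{equation}
In $e^{K_a(t)}=1+t\int_0^\infty e^{tr-I_a(r)}dr$, split the integral at $K_a(2t)/t$. This gives $e^{K_a(t)}\leq2+K_a(2t)e^{J_a(t)}$, and so
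\begin{equation}\label{JK}
K_a(t)=J_a(t)+O(\log t).
\end{equation}

(i) By (\ref{chernoff}), the supremum defining $J_a(t)$ may be restricted to those $r\leq t^{q-1+o(1)}$ for which $I_a(r)\leq tr$. For such $r$, (\ref{lograte}) gives $I_b(r)\leq I_a(r)+C+Ctr^{1-\varepsilon}$. Hence $J_b(t)\geq J_a(t)-t^{\sigma_0+o(1)}$. By symmetry and (\ref{JK}), $\Delta(t)=O(t^\sigma)$ for every $\sigma>\sigma_0$. If $a\neq b$, Lemma \ref{transform} gives $\theta\leq\sigma_0$, that is, $\varepsilon\leq\varepsilon_*$.

(ii) Choose $\sigma$ with $\max(\theta,1)<\sigma<\sigma_0$, and take $k$ from Lemma \ref{kernel}(b). Apply Lemma \ref{rounding} to $b_n=n^{-2}$ with the exponents $1/4<1/2$, and pick $a\neq b$. As in (\ref{ER}),
$$|\Delta(e^u)|=|(E*R)(u)|\leq2\int_{-\infty}^u|R|=O(e^{\sigma u}).$$
By (\ref{JK}), $|J_a(t)-J_b(t)|\leq C(1+t^\sigma)$ for $t\geq0$. Since $S_a$ has a log-concave density, $I_a$ is convex, continuous and non-decreasing. So $I_a(r)=\sup_{t\geq0}(tr-J_a(t))$, and likewise for $b$. Because $J_a$ and $J_b$ are $t^{q+o(1)}$, these suprema equal $r^{p+o(1)}$ and may be restricted to $t\leq r^{p-1+o(1)}$. Thus $|I_a(r)-I_b(r)|\leq r^{\sigma(p-1)+o(1)}$. Since $\sigma(p-1)<\sigma_0(p-1)=p-\varepsilon$, we obtain (\ref{lograte}).
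\end{proof}

\section*{Appendix}
We discuss the regularity condition, and then prove Lemma \ref{tauber}.

\medskip\noindent\textbf{A class of regular laws.} \emph{Let $\xi$ have density $e^{-h}$ on $(0,\infty)$ with $h$ convex. Suppose that for large $x$, $h(x)$ is a finite sum of terms $cx^\alpha(\log x)^\beta$ with real parameters, whose leading power of $x$ is $p>1$. Then $\xi$ is regular, and $\Lambda(t)=h^*(t)+O(\log t)$, where $h^*$ is the Legendre transform of $h$.}

To see this, let $x=x(t)$ solve $h'(x)=t$, and put $H=h(x)$. Then $xh'(x)\asymp x^2h''(x)\asymp H$, and $x^ih^{(i)}(x)=O(H)$ for $i=3,4$. Under the law tilted by $e^{t\xi}$, the density of $(\xi-x)\sqrt{h''(x)}$ on $|y|\leq H^{1/10}$ is proportional to
$$e^{-y^2/2}\Big(1-\frac{\omega y^3}6+O\Big(\frac{y^4+y^6}H\Big)\Big),\qquad\omega=\frac{h'''(x)}{h''(x)^{3/2}}.$$
By convexity, the other values of $y$ contribute $O(\exp(-cH^{1/5}))$ to the mass and to the mean. So the mean is $-\omega/2+O(1/H)$. We obtain $\Lambda(t)=h^*(t)+\frac12\log(2\pi/h''(x))+o(1)$ and
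$$t\Lambda'(t)=tx-\frac{h'(x)h'''(x)}{2h''(x)^2}+O(t^{-1/2}).$$
The function $w\mapsto\log h'(e^w)$ is holomorphic for large $w$ with $|\arg w|\leq\pi/4$, and its derivative tends to $p-1$ there. It therefore has a holomorphic inverse $w(u)=O(|u|)$ on a sector around a real half-line. With $t=e^u$ and $x=e^{w(u)}$, the term $tx$ is of exponential type on this sector, and the second term is holomorphic and bounded. This is (\ref{regular}).

For the modulus of a standard Gaussian variable we get $\Lambda(t)=t^2/2+O(\log t)$, so $\theta=0$. For (\ref{example}) we have $x=t+O(t^{\alpha-1}/\log t)$, and so
$$\Lambda(t)=\frac{t^2}2-\frac{t^\alpha}{\log t}+O\Big(\frac{t^\alpha}{\log^2t}\Big).$$
Hence $M(s)-1/(2s-4)$ is holomorphic in $\Re s>\alpha$, and equals $\log(s-\alpha)+O(1)$ as $s\downarrow\alpha$. Thus $\theta=\alpha$.

\medskip\noindent\textbf{Log-concavity alone does not suffice.} Let $\xi$ have the log-concave density proportional to $e^{-x^2/2}(1+\frac13\cos x)$ on $(0,\infty)$. Direct integration gives
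$$\Lambda(t)=t^2/2+\text{const}+\log|1+\rho e^{it}|^2+o(1),$$
where $\rho\in(0,1/2)$ solves $2\rho/(1+\rho^2)=e^{-1/2}/3$, and this expansion may be differentiated twice. In particular $\theta=0$. Nevertheless, $\PP\{S_a\geq r\}\sim\PP\{S_b\geq r\}$ forces $a=b$.

Indeed, this equivalence implies $\Delta(t)\to0$. Take $\chi\in C_c^\infty(1,2)$ with $\int\chi=1$, and let $x>0$. Two integrations by parts show that
$$\frac1T\int\Delta''(t)e^{-ixt}\chi(t/T)\,dt\to0\qquad\text{as }T\to\infty.$$
Let $\mu(y)$ be the multiplicity of $y>0$ in $a$ minus that in $b$. Then $\Delta''(t)=\sum_y\mu(y)y^2\Lambda''(yt)$, with $\Lambda''$ bounded. Computing the same limit term by term gives
$$\sum_{j\geq1}\frac{(-\rho)^j}j\,\mu(x/j)=0\qquad\text{for all }x>0.$$
Isolating $j=1$, we see that the finite number $A=\sup_xx|\mu(x)|$ satisfies $A\leq A\rho/(1-\rho)$. So $A=0$.

\begin{proof}[Proof of Lemma \ref{tauber}]
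Write $Y^t$ for $Y$ tilted by $e^{tY}$, and let $r_t$ and $s_t$ be its mean and standard deviation. Then $r_t$ increases continuously to infinity. Standardized log-concave variables have uniformly exponential tails. So any sequence $t\to\infty$ has a subsequence along which $(Y^t-r_t)/s_t$ converges to a log-concave variable $U$ of mean $0$ and variance $1$, with convergence of moment generating functions on some interval $(-2z,2z)$.

Put $t'=t+z/s_t$. The moment generating function of $(Y^{t'}-r_t)/s_t$ converges on $(-z,z)$ to that of $U^z$. By hypothesis, so does that of $(X^{t'}-r_t)/s_t$. Weakly convergent log-concave densities converge pointwise in the interior of the limiting support, which contains $0$. So the ratio of these two densities at $0$ tends to $1$. That ratio is $(1+o(1))\,p_X(r_t)/p_Y(r_t)$.
\end{proof}

\begin{thebibliography}{00}
\bibitem{Balkema}
A.A.Balkema, On the Laplace transforms of logconcave densities, Publ. Inst. Math. (Beograd) (N.S.), 71(85) (2002) 9-19.

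\bibitem{DD}
I.Daubechies and R.DeVore, Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order, Annals of Mathematics, 158 (2003) 679-710.

\bibitem{GHT}
F.Gao, J.Hannig and F.Torcaso, Comparison theorems for small deviations of random series, Electronic J. Probab., 8 (2003) 21:1-17.

\bibitem{GLY}
F.Gao, Z.Liu and X.Yang, Comparison for upper tail probabilities of random series, arXiv:1302.2435 (2013).

\bibitem{IK}
A.Iksanov and V.Kotelnikova, On tail behavior of infinite sums of independent indicators, arXiv:2602.08093 (2026).

\bibitem{JMRS}
M.Jacobsen, T.Mikosch, J.Rosi\'nski and G.Samorodnitsky, Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws, Annals of Applied Probability, 19 (2009) 210-242.

\bibitem{KLR}
A.M.Kagan, Yu.V.Linnik and C.R.Rao, Characterization Problems in Mathematical Statistics, Wiley, 1973.

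\bibitem{KL}
C.Kl\"uppelberg and A.Lindner, Extreme value theory for moving average processes with light-tailed innovations, Bernoulli, 11 (2005) 381-410.

\bibitem{Li}
W.V.Li, Comparison results for the lower tail of Gaussian seminorms, Journal of Theoretical Probability, 5 (1992) 1-31.

\bibitem{Lifshits}
M.A.Lifshits, Tail probabilities of Gaussian suprema and Laplace transform, Ann. Inst. Henri Poincar\'e, 30 (1994) 163-179.

\bibitem{Marcinkiewicz}
J.Marcinkiewicz, Sur une propri\'et\'e de la loi de Gauss, Math. Z., 44 (1939) 612-618.

\bibitem{PW}
R.E.A.C.Paley and N.Wiener, Fourier Transforms in the Complex Domain, American Mathematical Society, 1934.

\bibitem{Rootzen}
H.Rootz\'en, A ratio limit theorem for the tails of weighted sums, Annals of Probability, 15 (1987) 728-747.

\bibitem{Widder}
D.V.Widder, The Laplace Transform, Princeton University Press, 1941.
\end{thebibliography}
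\end{document}
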